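\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\usepackage{algorithm,algorithmic}
\usepackage[utf8]{inputenc}

\def\le{\leqslant}
\def\ge{\geqslant}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}

\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\qed\par\vskip 4mm\par}

\begin{document}

\title{Two Colours make Online Locality-preserving\\ Bin Packing Strictly Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online coloured bin packing problem of Twigg and Xavier. A packing is $(\alpha,\beta)$-approximate if, up to additive constants, its number of bins is within a factor $\alpha$ of the optimum, and the number of bins holding any one colour is within a factor $\beta$ of the optimum for that colour alone. For items of size at least a constant $\eps$, Twigg and Xavier asked whether both ratios can be brought down to about $1.7$. The only known obstacle was the lower bound for classical online bin packing, about $1.54$.

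We prove that the target $1.7$ is almost the best possible. If $(\alpha,\beta)$ can be achieved online for every $\eps>0$, then $112\alpha+96\beta+9\min\{\alpha,\beta\}\ge 360$, and so $\max\{\alpha,\beta\}\ge 360/217>1.6589$. This holds with only two colours, and for randomised algorithms. Since ratio $1.57829$ is achievable without colours, locality makes online bin packing strictly harder. A simple variant of the Harmonic algorithm comes within $2\%$ of our bound. For multicoloured items with nested colour sets, with additive constants that may also depend on the number of colours, we close the gap in the limit: the best value of $\max\{\alpha,\beta\}$ tends to the Harmonic constant $1.69103\ldots$ as the number of colours grows.
\end{abstract}

\section{Introduction}

Suppose that jobs belonging to several users arrive one at a time, and each must be placed at once on a machine of fixed capacity. The operator would like to run few machines. Each user would like his or her own jobs to sit on few machines, since they communicate with each other. Twigg and Xavier \cite{TX} model this as bin packing with coloured items and two objectives. The \emph{bin stretch} $\alpha$ compares the total number of bins with the optimum. The \emph{colour stretch} $\beta$ compares the number of bins spanned by a colour with the number that this colour would need by itself.

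They show that an online algorithm cannot keep both quantities bounded if items may be arbitrarily small. If all sizes are at least a constant $\eps>0$, they achieve $(\alpha,\beta)=(2+\eps,1.7)$, and their first open problem asks for $(1.7+\eps,1.7+\eps)$ under the same assumption. We ask how far such an improvement can go. The only lower bound in \cite{TX} for this setting is inherited from the case of one colour, where the optimal ratio lies between $1.54278$ \cite{BBDELlower} and $1.57829$ \cite{BBDELupper}. This leaves open the possibility that, once sizes are bounded from below, locality costs nothing.

We rule this out, and show that the number $1.7$ cannot be lowered by more than $0.042$. Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:limit}) is that a pair $(\alpha,\beta)$ which is achievable online for every minimum item size $\eps>0$ must satisfy
\[
112\alpha+96\beta+9\min\{\alpha,\beta\}\ \ge\ 360,
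\qquad\mbox{and hence}\qquad
\max\{\alpha,\beta\}\ \ge\ \frac{360}{217}=1.65898\ldots
\]
The proof uses two colours and the prefixes of a single explicit sequence, and it applies to randomised algorithms. Very small items are not needed for the separation from classical bin packing: with all sizes above $1/7$ the bound is already $44/27>1.629$. The inequality also gives a tradeoff. An algorithm that matches the classical ratio $1.57829$ in either objective must be worse than $1.73$ in the other.

For comparison, we observe in Section \ref{sec:upper} that the Harmonic algorithm, combined with an idea from \cite{TX}, achieves $(1.6911,1.6911)$ for every fixed $\eps>0$ and any number of colours. So the best common value of the two ratios lies between $1.6589$ and $1.6911$. We do not close this gap. We do close it, in the limit, for a case of the multicoloured problem proposed in \cite{TX}. If the colour sets of the items are nested, and additive constants may depend on the number of colours as well as on $\eps$, then the best common ratio tends to $1.69103\ldots$ as the number of colours grows (Section \ref{sec:nested}).

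\section{Preliminaries}

An instance $I$ is a sequence of items, where item $e$ has a size $s(e)\in(0,1]$ and a colour. Bins have capacity $1$. We write $I_c$ for the items of colour $c$, and $\opt(J)$ for the least number of bins that can hold a set of items $J$. Given a packing $P$ of $I$, we let $P(I)$ be its number of bins and $P_c(I)$ the number of its bins that contain colour $c$. An online algorithm places each item irrevocably before it sees the next one, and does not know when the sequence ends.

An online algorithm is an \emph{$(\alpha,\beta)$-approximation for sizes at least $\eps$} if there is a constant $K$ such that, for every instance $I$ with all sizes at least $\eps$ and every colour $c$,
\[
\E[P(I)]\le\alpha\,\opt(I)+K
\qquad\mbox{and}\qquad
\E[P_c(I)]\le\beta\,\opt(I_c)+K .
\]
The expectation is over the random choices of the algorithm, if any, with the instance fixed in advance. As in \cite{TX}, the algorithm and $K$ may depend on $\eps$. Our lower bounds also allow them to depend on the number of colours, and they place no limit on time or space.

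We use the sequence $l_0=1$, $l_{i+1}=l_i(l_i+1)$, and put
\[
h_j=\sum_{i=0}^{j}\frac1{l_i},\qquad h=\lim_{j\to\infty}h_j=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots
\]

\subsection{Related work}

Chung et al.\ \cite{Chung} introduced locality-preserving allocations for divisible items. Twigg and Xavier \cite{TX} treat indivisible items. Besides the online results above, they prove that offline, colour stretch tending to $1$ forces bin stretch $h$, and bin stretch $1+\eps$ forces colour stretch $\Omega(1/\eps)$. These bounds concern the case where one ratio is close to $1$, which no online algorithm can reach. Azar et al.\ \cite{Azar} and Epstein \cite{Epstein} study the offline cost of giving every colour its own bins, under the name `price of clustering'.

For classical online bin packing, the Harmonic algorithm of Lee and Lee \cite{LeeLee} has ratio tending to $h$, and this is optimal among algorithms that keep a bounded number of bins open. Later algorithms do better by leaving room in some bins for items that may arrive in the future. Among these, Advanced Harmonic of Balogh et al.\ \cite{BBDELupper} has ratio at most $1.57829$. Lower bounds were proved by Yao \cite{Yao} ($1.5$), van Vliet \cite{vanVliet} ($1.5401$), Balogh, B\'ek\'esi and Galambos \cite{BBG} ($1.5403$) and Balogh et al.\ \cite{BBDELlower} ($1.54278$, for deterministic algorithms), among others. See Martin \cite{Martin} for recent work on the remaining gap. By \cite{BBDELupper}, no lower bound for the classical problem can reach the values proved here.

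Our construction takes several ingredients from this line of work. The sizes just above $1/2$, $1/3$ and the powers of $1/7$ are those of \cite{BBG}. Combining the constraints for several prefixes by means of item weights is the method of \cite{vanVliet,BBG,BBDELlower}, and our weights for the small items appear in \cite{BBDELlower}. That paper also follows the small items by a short batch of items just above $1/2$, as one of several alternative continuations. The fact that a fixed sequence also handles randomised algorithms goes back to Chandra \cite{Chandra}. The new step is to use colours to present the continuations \emph{one after another} in the same instance. Room left in a bin can be used once in each of several alternative continuations, but only once in total when they follow each other.

In class-constrained bin packing each bin may contain only a limited number of colours, and online lower bounds above $1.7$ are known \cite{BBDELvariants}. They rely on the limit on colours per bin, which is absent from our problem.

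%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Impossibility results for Online Algorithms}
\label{sec:lower}

We begin with a small example that shows the idea. Suppose that $n$ red items just above $1/3$ arrive, and that the algorithm packs $a$ of them alone and the rest in pairs, using $(n+a)/2$ bins. Next come $n$ blue items just above $1/2$, of which $a_1$ join a red item. At this point we count all the bins, and find $(n+a)/2+n-a_1$. Then come $n$ red items just above $1/2$, of which $a_2$ join a red item. Now we count the bins spanned by red, and find $(n+a)/2+n-a_2$. Both counts are compared with an optimum of $n$, and $a_1+a_2\le a$, so $\alpha+\beta\ge3$. Both objectives pay for the room left in a bin, but only one of them gets to use it.

To go beyond $3/2$ we put small red items in front. The algorithm can then leave room beside these for the red items of size about $1/3$, which helps both objectives. We make this expensive by sending a third of the blue items early, before any item of size about $1/3$, and counting the bins at that moment too.

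\subsection{The sequence}

Fix an integer $k\ge1$, let $\delta=7^{-k}/(6(k+2))$, and let $n$ be a multiple of $6\cdot7^{k-1}$. The sequence consists of the batches
\[
S_k,\ S_{k-1},\ \ldots,\ S_1,\ X,\ M,\ Y,\ Z,
\]
in this order, as given in the following table. The weights in the last column are used only in the analysis.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c}
batch & colour & number of items & size & weight\\ \hline
$S_i$ & red  & $n$    & $7^{-i}+\delta$ & $7^{1-i}$\\
$X$   & blue & $n/3$  & $1/2+\delta$    & $3$\\
$M$   & red  & $n$    & $1/3+\delta$    & $2$\\
$Y$   & blue & $2n/3$ & $1/2+\delta$    & $2$\\
$Z$   & red  & $n$    & $1/2+\delta$    & $2$
\end{tabular}
\end{center}

We first bound the optimal costs.

\begin{lemma}
\label{lem:opt}
The prefix ending with $S_i$ fits into $n/(6\cdot7^{i-1})$ bins. The prefix ending with $X$ fits into $n/3$ bins, and the prefix ending with $Y$ fits into $n$ bins. The red items of the whole sequence fit into $n$ bins.
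\end{lemma}
\begin{proof}
Call a set with one item from each of $S_k,\ldots,S_i$ an \emph{$i$-group}. Since $7^{-k}/6=(k+2)\delta$, an $i$-group has total size
\[
\frac{7^{1-i}-7^{-k}}{6}+(k-i+1)\delta\ \le\ \frac{1}{6\cdot 7^{i-1}}-2\delta .
\]
So a bin holds $6\cdot7^{i-1}$ such groups, which proves the first claim.

In particular a $1$-group has size at most $1/6-2\delta$. Three $1$-groups fit together with one item of $X$, which proves the second claim. Also, one $1$-group fits together with one item of $M$ and one item of size $1/2+\delta$. Taking the last item from $X\cup Y$ proves the third claim, and taking it from $Z$ proves the fourth.
\end{proof}

\subsection{Impossibility of online $(1.6589,1.6589)$-approximation}

Consider any packing of the whole sequence. Let $p_i$, $p_X$ and $p_Y$ be the numbers of bins that contain an item of the prefix ending with $S_i$, $X$ and $Y$ respectively. Let $r$ be the number of bins that contain a red item. The next lemma says that these numbers cannot all be small.

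\begin{lemma}
\label{lem:price}
Every packing of the sequence satisfies
\begin{equation}
\label{eq:price}
\sum_{i=2}^{k}6\cdot7^{1-i}\,p_i\;+\;p_1+p_X+2p_Y+2r\ \ge\ \left(\frac{15}{2}-\frac{7^{1-k}}{6}\right)n .
\end{equation}
\end{lemma}
\begin{proof}
The total weight of the items is
\[
\frac76\,(1-7^{-k})\,n+n+2n+\frac43\,n+2n,
\]
which equals the right-hand side of (\ref{eq:price}). Define the \emph{price} of a bin to be its contribution to the left-hand side. It is enough to show that the weight of the items in each bin is at most the price of the bin. We distinguish cases according to the earliest batch that has an item in the bin.

\begin{itemize}
\item {\bf The earliest batch is $S_i$.} The bin is counted in $p_i,\ldots,p_1$, in $p_X$ and $p_Y$, and in $r$. Its price is
\[
\sum_{t=2}^{i}6\cdot7^{1-t}+1+1+2+2\ =\ 7-7^{1-i}.
\]
By the table, the weight of every item is strictly less than $7$ times its size. So the bin has weight strictly less than $7$. The bin has no item from a batch $S_t$ with $t>i$, so its weight is an integer multiple of $7^{1-i}$. Since $7$ is also such a multiple, the weight is at most $7-7^{1-i}$.

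\item {\bf The earliest batch is $X$.} The bin is counted in $p_X$ and $p_Y$. Beside its item of $X$ there is room for at most one item of $M$, and for no item of $X$, $Y$ or $Z$. If the bin has no item of $M$, its weight and price are both $3$. If it has one, then it is also counted in $r$, and its weight and price are both $5$.

\item {\bf The earliest batch is $M$.} The bin is counted in $p_Y$ and $r$, so its price is $4$. All its items come from $M$, $Y$ and $Z$. There are at most two of them, and each has weight $2$.

\item {\bf The earliest batch is $Y$ or $Z$.} The bin has a single item, of weight $2$. It is counted in $p_Y$ in the first case and in $r$ in the second, so its price is $2$.
\end{itemize}
Summing over all bins gives (\ref{eq:price}).
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $k\ge1$ be an integer. If a deterministic or randomised online algorithm is an $(\alpha,\beta)$-approximation for instances with two colours and sizes at least $7^{-k}$, then
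\begin{equation}
\label{eq:main}
112\,\alpha+96\,\beta+(9-49^{1-k})\min\{\alpha,\beta\}\ \ge\ 360-8\cdot7^{1-k}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu=\min\{\alpha,\beta\}$, and run the algorithm on the sequence. As it is online, its packing of each prefix has the same distribution as if that prefix were the whole instance. So its guarantees apply to every prefix. The prefix ending with $S_i$ is entirely red, so both guarantees apply to $p_i$. By Lemma \ref{lem:opt},
\[
\E[p_i]\le\frac{\mu n}{6\cdot7^{i-1}}+K,\qquad
\E[p_X]\le\frac{\alpha n}{3}+K,\qquad
\E[p_Y]\le\alpha n+K,\qquad
\E[r]\le\beta n+K .
\]
Take expectations in (\ref{eq:price}) and substitute these bounds. The coefficients in (\ref{eq:price}) sum to less than $7$, so the additive terms contribute at most $7K$. Dividing by $n$ and letting $n\to\infty$, we get
\[
\mu\left(\sum_{i=2}^{k}49^{1-i}+\frac16\right)+\frac73\,\alpha+2\beta\ \ge\ \frac{15}{2}-\frac{7^{1-k}}{6}.
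\]
The sum equals $(1-49^{1-k})/48$, and multiplying by $48$ gives (\ref{eq:main}).
\end{proof}

It follows that
\[
\max\{\alpha,\beta\}\ \ge\ \frac{360-8\cdot7^{1-k}}{217-49^{1-k}} .
\]
This is $44/27>1.6296$ for sizes at least $1/7$. It exceeds $1.6538$ for sizes at least $1/49$, and $1.6582$ for sizes at least $1/343$. Letting $k\to\infty$ in Theorem \ref{thm:main} gives the following.

\begin{corollary}
\label{cor:limit}
Suppose that for every $\eps>0$ there is an online $(\alpha,\beta)$-approximation, possibly randomised, for instances with two colours and sizes at least $\eps$. Then $112\alpha+96\beta+9\min\{\alpha,\beta\}\ge360$. Equivalently,
\[
121\,\alpha+96\,\beta\ge360\qquad\mbox{and}\qquad112\,\alpha+105\,\beta\ge360 .
\]
In particular, $\max\{\alpha,\beta\}\ge360/217>1.6589$.
\end{corollary}

For example, if we keep the colour stretch $1.7$ of the algorithms in \cite{TX}, then their bin stretch cannot be improved below $1.626$. If we ask for bin stretch $1.57829$, the colour stretch must exceed $1.76$. If we ask for colour stretch $1.57829$, the bin stretch must exceed $1.734$. The proof never uses the guarantee for blue, so these bounds hold even when locality is required for just one colour, named in advance.

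%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An online $(1.6911,1.6911)$-approximation}
\label{sec:upper}

To see how close Corollary \ref{cor:limit} is to the truth, we give an upper bound for sizes at least $\eps$. It is a direct combination of two known ideas. From \cite{TX} we take the rule that a colour gets its own bins once enough of it has arrived. For the packing itself we use Harmonic \cite{LeeLee}.

\paragraph{Harmonic:} an item $e$ has class $q=\lfloor1/s(e)\rfloor$, so there are at most $Q=\lfloor1/\eps\rfloor$ classes. Each class is packed separately, with $q$ items of class $q$ per bin. Let $v(e)=1/\lfloor1/s(e)\rfloor$ and $v(J)=\sum_{e\in J}v(e)$. Only the last bin of each class can be incomplete, so Harmonic packs a sequence $J$ into at most $v(J)+Q$ bins. We use the known fact that every finite set $J$ of items of total size at most $1$ has $v(J)\le h$ \cite{BakerCoffman,LeeLee}. Hence $v(J)\le h\,\opt(J)$ for every $J$.

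\medskip
Fix $\eta>0$ and let $L=\lceil Q/(\eps\eta)\rceil$. Algorithm \ref{alg:harmonic} runs one shared copy of Harmonic and one private copy for each colour, all on disjoint sets of bins.

\begin{algorithm}[h]
\caption{\sc An $(h+\eta,h)$-approximation}
\label{alg:harmonic}
\begin{algorithmic}[1]
\STATE Let $e$ be the next item and $c$ its colour
\IF{$e$ is among the first $L$ items of colour $c$}
\STATE Give $e$ to the shared copy of Harmonic
\ELSE
\STATE Give $e$ to the private copy of Harmonic for colour $c$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For all $\eps,\eta>0$, Algorithm \ref{alg:harmonic} is an $(h+\eta,h)$-approximation for sizes at least $\eps$. The additive constant depends only on $\eps$ and $\eta$.
\end{theorem}
\begin{proof}
Colour $c$ spans at most $L$ shared bins and at most $v(I_c)+Q$ private bins. So $P_c(I)\le h\,\opt(I_c)+L+Q$.

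Suppose that $t$ colours use private bins. Each of them has total size at least $L\eps$, so $tL\eps\le\opt(I)$, and therefore $tQ\le\eta\,\opt(I)$. Summing over the copies of Harmonic in use,
\[
P(I)\ \le\ v(I)+(t+1)Q\ \le\ (h+\eta)\,\opt(I)+Q .
\]
\end{proof}

Thus the question in \cite{TX} has a positive answer. As $h<1.02\cdot360/217$, Corollary \ref{cor:limit} shows that no online algorithm improves on the common ratio $h$ by as much as $2\%$ for all $\eps$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nested colours: Harmonic is optimal in the limit}
\label{sec:nested}

Twigg and Xavier also propose letting an item carry several colours, with the same definitions of bin stretch and colour stretch. We consider the case of $m$ \emph{nested} colours. Each item has a \emph{depth} $d\in\{0,\ldots,m\}$, carries the colours $1,\ldots,d$, and is packed exactly once. So $I_c$ is the set of items of depth at least $c$. For instance, the depth may be a priority, and for each threshold we want the jobs at or above it to span few machines. In this section additive constants may depend on $m$.

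Offline, all the ratios can be kept at most $1.57829$. To see this, sort the items by decreasing depth and run Advanced Harmonic \cite{BBDELupper}, noting that each $I_c$ is a prefix of this order. Online, we show that repeating the example at the start of Section \ref{sec:lower} at every scale removes all the benefit of leaving room in bins. The sizes are the usual ones for $h$, as in \cite{LeeLee,TX}.

\begin{theorem}
\label{thm:nested}
Let $j\ge1$ and $m=2^j-1$. If a deterministic or randomised online algorithm is an $(\alpha,\beta)$-approximation for $m$ nested colours and sizes at least $1/(l_j+1)$, then
\[
\frac{\alpha+m\beta}{m+1}\ \ge\ h_j\ \ge\ h-2^{-m}.
\]
On the other hand, for every $m$ and every $\eps>0$ there is a deterministic online $(h,h)$-approximation for $m$ nested colours and sizes at least $\eps$.
\end{theorem}
\begin{proof}
For the upper bound, run a separate copy of Harmonic for each depth. In the notation of Section \ref{sec:upper}, we get $P(I)\le v(I)+(m+1)Q$ and $P_c(I)\le v(I_c)+(m+1)Q$, as required.

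For the lower bound, let $\delta=1/((j+1)\,l_{j+1})$. For $i=0,\ldots,j$, an item of \emph{level} $i$ has size $1/(l_i+1)+\delta$. Since $1/(l_i+1)=1/l_i-1/l_{i+1}$, a set with one item of each level has total size exactly $1$.

Items arrive in rounds $0,\ldots,m$. For each level $i$, split $\{0,\ldots,m\}$ into $2^{j-i}$ intervals of $2^i$ consecutive integers. For each such interval $T$ we create $n$ items of level $i$, which arrive in round $\min T$ and have depth $\max T$. The order within a round is fixed arbitrarily.

For $c=0,\ldots,m$, let $J_c$ be the set of items of depth at least $c$ that have arrived by the end of round $c$, and let $b_c$ be the number of bins that $J_c$ spans. An item belongs to $J_c$ exactly when its interval contains $c$. So $J_c$ has $n$ items of each level, and $\opt(J_c)=n$. The set $J_0$ is the whole input after round $0$. For $c\ge1$, the set $J_c$ consists of the items of colour $c$ after round $c$. Hence
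\begin{equation}
\label{eq:nestedupper}
\E\Big[\sum_{c=0}^{m}b_c\Big]\ \le\ (\alpha+m\beta)\,n+(m+1)K .
\end{equation}

Give each item of level $i$ the weight $2^i/l_i$. There are $2^{j-i}n$ such items, so the total weight is $2^jh_jn=(m+1)h_jn$. Consider a bin of the final packing, and let $i$ be the highest level in it. An item of level $i$ lies in $2^i$ of the sets $J_c$, so the bin contributes at least $2^i$ to $\sum_cb_c$. We claim that its weight is at most $2^i$.

Let the bin contain $a_t$ items of level $t$, for $t=0,\ldots,i$, and put
\[
N=\sum_{t<i}a_t\,\frac{l_i}{l_t+1}.
\]
This is an integer, because $l_t+1$ divides $l_i$ for $t<i$. The items fit into the bin and $\delta>0$, so
\[
1\ >\ \frac{N}{l_i}+\frac{a_i}{l_i+1}\ \ge\ \frac{N+a_i}{l_i+1},
\]
and therefore $N+a_i\le l_i$. For $t<i$ we have $2^t/l_t\le2^{t+1}/(l_t+1)\le2^i/(l_t+1)$. So the weight of the bin is at most
\[
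\sum_{t<i}\frac{2^ia_t}{l_t+1}+\frac{2^ia_i}{l_i}\ =\ 2^i\,\frac{N+a_i}{l_i}\ \le\ 2^i ,
\]
as claimed.

Summing over the bins gives $\sum_cb_c\ge(m+1)h_jn$ for every packing. Comparing with (\ref{eq:nestedupper}) and letting $n\to\infty$ gives $\alpha+m\beta\ge(m+1)h_j$. Finally, $l_1=2$ and $l_{i+1}\ge\max\{l_i^2,2l_i\}$, so $l_{j+1}\ge2^{2^j}=2^{m+1}$ and $h-h_j\le2/l_{j+1}\le2^{-m}$.
\end{proof}

Adding colours cannot make the problem easier. So the best value of $\max\{\alpha,\beta\}$ that is achievable for all $\eps>0$ tends to $h$ as $m\to\infty$. Three nested colours already force $5/3$, and seven force $71/42>1.6904$. Lee and Lee \cite{LeeLee} obtain the lower bound $h$ by limiting the number of open bins. Here the same constant appears although every bin may stay open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Open Problems}

\begin{itemize}
\item {\bf The exact ratio.} With one colour per item, the best value of $\max\{\alpha,\beta\}$ that is achievable for all $\eps>0$ lies between $360/217$ and $h$. What is it? In particular, is $(5/3,5/3)$ achievable?

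\item {\bf The number of colours.} The second colour raises the optimal ratio by more than $0.08$. With one colour per item, all further colours together raise it by less than $0.033$. Do they raise it at all?

\item {\bf The rest of the tradeoff.} By Corollary \ref{cor:limit}, an algorithm whose bin stretch equals the optimal classical online ratio has colour stretch above $1.76$ when $\eps$ is small. What is the least colour stretch that such an algorithm can have?
\end{itemize}

\end{document}
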